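# The Price of Tensor Product Kernels in Evaluating Conditional Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel tests for conditional sequence models usually multiply a kernel on inputs by a kernel on sequences. With universal factors, this choice misses no error in the large-sample limit. We ask what it costs in data. Our main result is a finite-sample lower bound for the ACMMD and ACMMD–Rel tests that holds for every pair of kernels. It needs no moment condition, and it covers errors large enough to be visible from a constant number of observations. For sequences of length $L$, we determine the cost up to logarithmic factors in three settings. The best tensor product kernel needs $L$ times more data than a joint kernel to detect misplaced residues, $L^k$ times more to detect a wrong temperature in a $k$-body contact model, and $2^L$ times more to detect a missed parity preference. Simple joint kernels remove the loss and keep the exact level.

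## 1. Introduction

An inverse folding model such as ProteinMPNN (Dauparas et al., 2022) maps a protein structure to a distribution over sequences. Held-out structures for evaluating it are scarce, but each has hundreds of residues. If the model errs slightly at every position, length should make up for sample size.

Glaser et al. (2024) evaluate such models with the Augmented Conditional Maximum Mean Discrepancy (ACMMD) and its reliability variant, ACMMD–Rel. They work with tensor product kernels $k_{\mathcal X}\otimes k_{\mathcal Y}$, which compare structures with structures and sequences with sequences. They prove that universal factors detect any mismatch at the population level. We ask the finite-sample question: *if both factors are chosen as well as possible, does the test use the information in a long sequence?*

**Contributions.** We show that, in general, it does not. We measure by a number $\rho$ how much of a model's error is visible to product functions. With fewer than about $\rho^{-2}$ observations, the ACMMD estimate is non-positive with constant probability, whatever the two kernels are (Theorem 3.3). The same holds for ACMMD–Rel, for any number of model samples per input. The model may depend strongly on its input, and the alternative need not be local.

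Combined with matching upper bounds, this gives the following sample sizes. Here $\delta\le L^{-1/2}$ is the error per site or per contact, and each entry in the last column is sharp up to a power of its logarithm.

| Error | Joint kernel (optimal among all tests) | Best tensor product kernel |
|---|---|---|
| Misplaced residues | $1/(L\delta^2)$ | $1/\delta^2$ |
| Wrong temperature, $k$-body contacts | $1/(L\delta^2)$ | $L^{k-1}/\delta^2$ |
| Missed parity preference | $1$ | $2^L$ |

With pairwise contacts and $\delta=L^{-1/2}$, for instance, a constant number of proteins exposes the error, while every tensor product test needs about $L^2$.

## 2. Problem Setting

Let $\mathcal X$ and $\mathcal Y$ be finite sets of inputs and sequences. Their sizes do not enter our general bounds. We draw $X\sim\mathbb P_X$ and then, independently, a native sequence $Y\sim\mathbb P_{|X}$ and a design $\tilde Y\sim Q_{|X}$. Write $V=(Y,\tilde Y)$ and $U=(X,V)$. Let $\pi$ be the law of $U$, and let $\tilde\pi$ be its law after swapping $Y$ and $\tilde Y$. A function of $U$ is *even* if the swap preserves it and *odd* if the swap negates it. A prime denotes an independent copy.

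For a kernel on $\mathcal X\times\mathcal Y$ with feature map $\psi$, set
$$\xi(u)=\psi(x,y)-\psi(x,\tilde y),\qquad h(u,u')=\langle\xi(u),\xi(u')\rangle .$$
Then $\operatorname{ACMMD}^2=\mathbb E\,h(U,U')$. For a tensor product kernel,
$$h(u,u')=k_{\mathcal X}(x,x')\,g(v,v'),\tag{1}$$
where $g(v,v')=k_{\mathcal Y}(y,y')+k_{\mathcal Y}(\tilde y,\tilde y')-k_{\mathcal Y}(y,\tilde y')-k_{\mathcal Y}(\tilde y,y')$.

Given $N\ge2$ independent copies of $U$, the ACMMD test ranks
$$S=\sum_{i<j}h(U_i,U_j)$$
among $B$ replicates $S^*=\sum_{i<j}W_iW_j\,h(U_i,U_j)$, where the $W_i$ are independent uniform signs. It rejects when $S$ is in the top $\alpha$ fraction, with randomization to make the level exact.

Let $N_\otimes$ be the least $N$ at which some tensor product kernel gives power at least $1-\alpha$, for some $B$. Let $N_{\rm joint}$ be the same quantity over all kernels on $\mathcal X\times\mathcal Y$. In both cases the kernel may be chosen with full knowledge of $\mathbb P$ and $Q$.

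## 3. Conditional Goodness-of-Fit with Tensor Product Kernels

We first define the quantity that limits these tests, and then state lower and upper bounds on the sample size.

### 3.1. What product functions can see

Since $X$ and $V$ are dependent, the norm of a product function does not factor. We restore independence by conditioning on a hidden variable, which the test never observes.

**Definition 3.1 (Splitting).** A *splitting* consists of a finite random variable $Z$ and probability measures $\lambda_z$ and $\tilde\lambda_z=(1-s_z)\lambda_z$ such that $X$ and $V$ are independent under each $\lambda_z$, and
$$\pi=\mathbb E\,\lambda_Z,\qquad \tilde\pi=\mathbb E\,\tilde\lambda_Z .$$
With norms taken in $L^2(\lambda_z)$, let
$$r_z=\sup_{\|f_1\|,\|f_2\|\le1}\int f_1(x)f_2(v)\,s_z\,d\lambda_z,\qquad b_z=\|s_z\| .$$
It is a *$(\rho,\chi)$-splitting* if $\mathbb E\,r_Z^2\le\rho^2$ and $\mathbb E\,b_Z^2\le\chi^2$.

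Thus $r_z$ is the largest singular value of the error. For the independent errors of Section 6, information adds up across sites, but the largest singular value does not grow.

**Lemma 3.2.** *Given a $(\rho,\chi)$-splitting, every tensor product kernel satisfies*
$$\operatorname{ACMMD}^2\le\tfrac14\rho^2\,(\mathbb E\,h^2)^{1/2}.$$

### 3.2. Testing with the best pair of kernels

Lemma 3.2, proved in Appendix B, suggests that $\rho^{-2}$ observations are needed, but it does not prove this. Sequence kernels range over many orders of magnitude. The moment $\mathbb E\,h^2$ can therefore be dominated by observations too rare to appear in the sample, and the bootstrap threshold ignores those. Our main theorem shows that no kernel can exploit this.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that a $(\rho,\chi)$-splitting exists and that*
$$N\rho^2\log^C\!\big(N(2+\chi)\big)\le c.\tag{2}$$
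*Then, for all symmetric functions $k_{\mathcal X}$ and $k_{\mathcal Y}$, the statistic built from (1) satisfies*
$$\Pr(S\le0)\ge c .$$
*For every $B$, the level-$\alpha$ test fails to reject with probability at least $c(1-324\alpha)$.*

From now on, fix $\alpha$ small enough that $c(1-324\alpha)>\alpha$. The theorem gives
$$N_\otimes\ \gtrsim\ \frac{1}{\rho^{2}\log^C(2+\chi+1/\rho)}.\tag{3}$$
By conditioning, it also covers kernels learned on any amount of independent data.

**Idea of the proof.** We choose a scale, clip $h$ at that scale, and set aside observations that interact too strongly with the others. These have probability of order $1/N$, but they need not form a product set, so deleting them destroys the structure used in Lemma 3.2. The main step shows that the mean after deletion is still small: its leading term is only quadratic in the deleted probability. A fourth-moment argument then produces negative values of $S$. The proof is in Appendix A.

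**A sufficient sample size.** Our upper bounds use a standard two-moment argument (see Kim et al., 2022), given in Appendix B.

**Lemma 3.4.** *For any kernel on $\mathcal X\times\mathcal Y$ with $\mathbb E\xi\ne0$, the test has power at least $1-\alpha$ if $B\ge2/\alpha$ and*
$$N\ge C_\alpha\,\mathbb E\|\xi\|^2/\|\mathbb E\xi\|^2 .$$

## 4. Assessing Reliability with Tensor Product Kernels

A model is reliable if the law of $Y$ given $Q_{|X}$ is $Q_{|X}$. The ACMMD–Rel test replaces $k_{\mathcal X}(X_i,X_j)$ by a kernel between $Q_{|X_i}$ and $Q_{|X_j}$, estimated from $R$ further designs per input.

**More model samples do not help.**

**Proposition 4.1.** *Theorem 3.3 holds, with the same constants, for the tensor product ACMMD–Rel test. The kernel between predictions may be exact, or estimated with any $R$.*

**One more sample, used jointly, can help.** For sequences of equal length, let $\operatorname{rec}(y,y^\circ)$ count the positions where $y$ and $y^\circ$ agree. Draw one further design $Y^\circ\sim Q_{|X}$ and take
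$$\xi=\operatorname{rec}(Y,Y^\circ)-\operatorname{rec}(\tilde Y,Y^\circ).\tag{4}$$
This compares the model's recovery of the native sequence with its recovery of its own design.

**Proposition 4.2.** *The test with $h=\xi\xi'$ has level exactly $\alpha$ for every reliable model, and Lemma 3.4 applies to it.*

Both propositions are proved in Appendix B. In Section 6.2, the feature (4) saves a factor of about $L$ over every tensor product reliability test.

## 5. Related Work

**Kernel tests.** Besides Glaser et al. (2024), product constructions appear in the conditional tests of Jitkrittum et al. (2020) and Widmann et al. (2021), and in the Hilbert–Schmidt independence criterion (HSIC). Szabó and Sriperumbudur (2018) study when they are characteristic or universal. Ramdas et al. (2015) and Zhu et al. (2020) show losses of power in high dimension for particular kernel families.

The closest work is that of Xu et al. (2026). They learn the two factors of HSIC and compare the resulting tests with joint critics, through asymptotic power formulas and experiments. Minimax lower bounds, such as those of Albert et al. (2022) and Cribeiro-Ramallo et al. (2026), apply to all procedures and so do not separate product kernels from joint ones. We know of no published finite-sample lower bound that covers all product kernels, dependent nulls and non-local alternatives.

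**Borrowed ideas.** Conditioning to obtain independence is standard in information complexity (Bar-Yossef et al., 2004). The behavior of $r_z$ across independent sites is the tensorization of maximal correlation (Witsenhausen, 1975). Lemma A.1 is related to triangular truncation (Kwapień and Pełczyński, 1970) and to low-rank approximation of monotone matrices (Chatterjee, 2015). Truncating both the entries and the rows of a U-statistic follows Klass and Nowicki (1997) and Giné et al. (2000). Our deletion lemma is in the spirit of matrix rigidity (Kashin and Razborov, 1998). The contact model adapts hidden matching problems (Gavinsky et al., 2007; Verbin and Yu, 2011). The feature (4) uses the link between calibration and self-agreement noted by Jiang et al. (2022).

## 6. Synthetic Settings

We now compute the sample sizes announced in the introduction. Implicit constants depend only on $\alpha$ and on the parameters $c_0$ and $k$ below. The proofs are in Appendix C.

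### 6.1. Misplaced residues

Each of $L$ positions has a local environment $e$, drawn independently from a law $\omega$, and $X$ lists these environments. Given $X$, the residues are independent, with law $p(\cdot|e)$ in the data and $q(\cdot|e)$ in the model. All values of $\omega$, $p$ and $q$ are at least $c_0>0$. Let $\delta=\max|p-q|$. We assume that the confusion matrix between native and designed residues,
$$(a,\tilde a)\longmapsto\sum_e\omega(e)\,p(a|e)\,q(\tilde a|e),$$
is symmetric. The model then uses each residue at the right frequency but in the wrong places. For an alphabet $\mathcal A$, this imposes at most $\binom{|\mathcal A|}2$ linear constraints on $p$, however many environments there are.

**Proposition 6.1.** *If $0<\delta\le L^{-1/2}$, then*
$$N_{\rm joint}\asymp\frac1{L\delta^2},\qquad \frac1{\delta^2\log^C(2/\delta)}\lesssim N_\otimes\lesssim\frac1{\delta^2}.$$

The joint rate is attained by counting (environment, residue) pairs along the sequence. The tensor product rate is attained by reading only the first position. Up to logarithms, the other $L-1$ positions are of no use to a tensor product test.

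### 6.2. A wrong temperature in a contact model

Let $k$ divide $L$. The input is a uniformly random partition of the positions into contacts $e$ of size $k$, with independent uniform couplings $J_e=\pm1$. For $y\in\{\pm1\}^L$, write $y_e=\prod_{t\in e}y_t$. The Gibbs law at temperature $T$ is
$$2^{-L}\prod_e(1+\beta J_ey_e),\qquad\beta=\tanh(1/T).$$
The model uses $\beta$ and the data use $\beta_0$, both in $[c_0,1-c_0]$. Let $\delta=|\beta-\beta_0|$.

**Proposition 6.2.** *If $0<\delta\le L^{-1/2}$, then*
$$N_{\rm joint}\asymp\frac1{L\delta^2},\qquad \frac{L^{k-1}}{\delta^2\log^C(2/\delta)}\lesssim N_\otimes\lesssim\frac{L^{k-1}}{\delta^2}.$$
*The lower bound on $N_\otimes$ also holds for tensor product ACMMD–Rel tests. For $k=1$, the reliability test (4) needs only $O(1/(L\delta^2))$ observations.*

### 6.3. A missed parity preference

Let $X$ be a uniformly random nonempty set of positions. The model is uniform on $\{\pm1\}^L$, and the data follow $\mathbb P_{|x}(y)=2^{-L}(1+y_x/4)$.

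**Proposition 6.3.** *Here $N_{\rm joint}\asymp1$ and $2^L/L^C\lesssim N_\otimes\lesssim2^L$.*

## 7. Discussion

Universality guarantees that an error is eventually detected, but the tensor product form can delay detection by a power of the sequence length, or more. In our examples, better embeddings of structures and of sequences cannot remove the delay. Combining structure and sequence *before* pooling over positions does remove it, and leaves the bootstrap unchanged.

Our results have limits. The constant in Theorem 3.3 is small: we rule out small error probabilities, and do not show that the power stays near $\alpha$. Kernels selected on the test sample are not covered. The settings of Section 6 are synthetic, and we ran no experiments. Real errors may change the overall residue composition, which a tensor product kernel can detect efficiently. How much of the error of a trained inverse folding model is of the hidden kind remains an empirical question.

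## Impact Statement

This work is theoretical. It cautions against treating a passed tensor product test as strong evidence that a design model places residues correctly.

---

# Supplementary Material

## A. Proof of Theorem 3.3

In this appendix, $C$ denotes an absolute constant that may change between occurrences. Let $\operatorname{clip}(t)=\max(-1,\min(t,1))$. Put
$$\Delta_z=s_z\lambda_z,\qquad m_z=\lambda_z+\tilde\lambda_z=2\lambda_z-\Delta_z,$$
so that $\lambda_z\le m_z$ and $|\Delta_z|\le m_z$. By Definition 3.1,
$$\mathbb EF(U)=\tfrac12\mathbb E\!\int F\,d\Delta_Z\ \ \text{for odd }F,\qquad \mathbb EF(U)=\tfrac12\mathbb E\!\int F\,dm_Z\ \ \text{for even }F.\tag{5}$$

We view $\lambda_z\otimes\lambda_{z'}$ as a product measure between $(x,x')$ and $(v,v')$. The density of $\Delta_z\otimes\Delta_{z'}$ then has operator norm $r_zr_{z'}$ and $L^2$ norm $b_zb_{z'}$.

To break ties, attach independent uniform variables to $X$ and to $V$. This changes none of these norms. Every finitely valued function on either side is now a nonincreasing function of a uniform variable on $[0,1]$, which we call its *rank*.

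### A.1. Ordered functions

Call $F(x,v)$ *ordered* if it equals a sign depending on $x$, times a sign depending on $v$, times $\Phi(t_1(x),t_2(v))$. Here $t_1,t_2$ are uniform on $[0,1]$, and $\Phi:[0,1]^2\to[0,1]$ is nonincreasing in each argument. For finitely valued $f_1,f_2$, the function $\operatorname{clip}(f_1(x)f_2(v))$ is ordered. So is its restriction to any rectangle, since the indicators can be absorbed into $f_1$ and $f_2$.

**Lemma A.1.** *Let $\lambda$ be a product probability measure, and let $\Delta=s\lambda$, where $s$ has operator norm $r$ and $L^2$ norm $b$. For every ordered $F$ and integer $\ell\ge2$,*
$$\Big|\int F\,d\Delta\Big|\le C\ell^3r\,\|F\|_{L^2(\lambda)}+2b\,2^{-\ell}.$$

*Proof.* Let $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<2\ell$. The $4\ell^2$ cells $I_j\times I_k$ cover $[0,1]^2$ up to area $2\cdot4^{-\ell}$. On a cell $A=I_j\times I_k$ we have $\Phi\le\phi_A:=\Phi(2^{-j-1},2^{-k-1})$. Also $\Phi\ge\phi_A$ on $[0,2^{-j-1}]\times[0,2^{-k-1}]$, which has area $|A|$. Hence $\phi_A|A|^{1/2}\le\|F\|$.

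On $A$, write $\Phi=\int_0^{\phi_A}\mathbf 1\{\Phi>t\}\,dt$. Fix $t$, and bisect $A$ in both coordinates $2\ell$ times. By monotonicity, each diagonal of boxes at depth $d$ has at most one box that meets both $\{\Phi>t\}$ and its complement. There are thus fewer than $2^{d+1}$ such boxes.

It follows that $A\cap\{\Phi>t\}$ is a disjoint union of at most $4\cdot2^d$ boxes at each depth $d\le2\ell$, and a remainder of area at most $2\cdot4^{-\ell}|A|$. A box at depth $d$, multiplied by the two signs, is a product function of norm $2^{-d}|A|^{1/2}$. So the boxes contribute at most $C\ell r|A|^{1/2}$.

Integrating over $t$ and summing over $A$ gives the first term. What is left is a function bounded by $1$ with $L^1(\lambda)$ norm at most $4\cdot4^{-\ell}$. Cauchy–Schwarz gives the second term. ∎

### A.2. Deleting rare observations

**Lemma A.2.** *There is an absolute exponent $C$ such that, for every $\eta>0$, the following holds when the constant $c$ in (2) is small enough in terms of $\eta$. Let $\tau>0$ and $F=\operatorname{clip}(h/\tau)$.*

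*(a) If $N\,\mathbb EF(u,U')^2\le1$, then $N\,|\mathbb EF(u,U')|\le\eta$.*

*(b) Let $w$ be even with values in $[0,1]$, and write $w=w(U)$ and $w'=w(U')$. Suppose that*
$$\gamma_1:=N^2\,\mathbb E[F^2ww']\le1,\qquad\gamma_2:=N\,\mathbb E[1-w]\le1.$$
*Then $N^2\,|\mathbb E[Fww']|\le C\gamma_2^2+\eta$.*

*Proof.* Take $\ell=\lceil K\log(N(2+\chi))\rceil$. For any fixed absolute exponent $C'$, both
$$N^2\ell^{C'}(1+\chi)^22^{-\ell}\qquad\text{and}\qquad N\rho^2\ell^{C'}\tag{6}$$
can be made as small as we wish. To do so, choose $K$ large, take the exponent in (2) to be at least $C'$, and choose $c$ small.

For (a), the function $F(u,\cdot)$ is odd and ordered. By (5), Lemma A.1 and Cauchy–Schwarz in $Z$,
$$|\mathbb EF(u,U')|\le C\ell^3\rho N^{-1/2}+\chi2^{-\ell},$$
which suffices.

For (b), fix $z,z'$ and drop these subscripts, using primes for the second observation. Define
$$\varepsilon=\int(1-w)\,dm,\qquad \kappa=\varepsilon+\ell^{10}r^2+\ell^2(1+b)2^{-\ell},\qquad p=\iint F^2ww'\,dm\,dm',$$
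and define $\varepsilon',\kappa'$ likewise. We will prove
$$\Big|\iint Fww'\,d\Delta\,d\Delta'\Big|\le C\kappa\kappa'+\ell^C\big(rr'+r\sqrt{\kappa'}+r'\sqrt\kappa\big)\sqrt{\kappa\kappa'+p}+\ell^C(1+b)(1+b')2^{-\ell}.\tag{7}$$

**Step 1: heavy rows are rare.** Let $\mathcal E(u)=\int F(u,\cdot)^2\,d\lambda'$. Then
$$\mathcal E(u)\le\kappa'+\int F(u,\cdot)^2w'\,dm'.\tag{8}$$
Set $E_0=\kappa'+p/\kappa$ and $D=\{\mathcal E>E_0\}$. Markov's inequality gives $\int_Dw\,dm\le\kappa$. Hence $\lambda(D)\le m(D)\le2\kappa$.

**Step 2: describing heavy rows by monotone sets.** For each $x$, rank $x'$ by $|k_{\mathcal X}(x,x')|/\tau$, and let $a_j(x)$ be the value at rank $2^{-j-1}$. For each $v$, rank $v'$ by $|g(v,v')|$, and let $g_k(v)$ be the value at rank $2^{-k-1}$. For $0\le j,k<2\ell$, let $P_{jk}$ be the set of pairs $(u,u')$ whose two ranks lie in $I_j\times I_k$. This is a rectangle between $(x,x')$ and $(v,v')$. As in Lemma A.1,
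$$\int F(u,\cdot)^2\mathbf 1_{P_{jk}}\,d\lambda'\ \le\ \mathcal E_{jk}(u):=2^{-j-k-2}\min\{1,a_j(x)g_k(v)\}^2\ \le\ \mathcal E(u).$$
So $D_{jk}=\{\mathcal E_{jk}>E_0\}$ is contained in $D$. In the coordinates given by the ranks of $a_j(x)$ and $g_k(v)$, it is a downward-closed subset of $[0,1]^2$.

**Step 3: rounding to a grid.** In those coordinates, draw grid lines at $(1+\ell^{-2})^{-i}$ for $i=0,1,\dots$, stopping at the first value below $2^{-\ell}$. There are $O(\ell^3)$ lines on each axis. Let $D_{jk}^+$ be the union of the grid cells that meet $D_{jk}$. It is downward-closed. Outside two strips of width $2^{-\ell}$, it lies in the dilation of $D_{jk}$ by $1+\ell^{-2}$. Thus
$$\lambda(D_{jk}^+\setminus D_{jk})\le3\ell^{-2}\lambda(D)+2^{1-\ell}\le8\kappa/\ell^2 .$$
The indicators of both sets are ordered. Using $m=2\lambda-\Delta$, Lemma A.1 and the definition of $\kappa$, we get
$$m(D_{jk}^+\setminus D_{jk})\le16\kappa/\ell^2+C\ell^3r\sqrt\kappa+4b2^{-\ell}\le C\kappa/\ell^2 .$$
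By Step 1, the union $D^+=\bigcup_{j,k}D^+_{jk}$ therefore satisfies
$$\int_{D^+}w\,dm\le C\kappa.\tag{9}$$

Let $\Omega=\bigcup_{j,k}\big(P_{jk}\cap\{u\in D^+_{jk}\}\big)$. Define $\Omega'$ and $E_0'$ by exchanging the roles of the two observations. For every $u$, Step 2 gives
$$\int F(u,\cdot)^2\mathbf 1_{\Omega^c}\,d\lambda'\le4\ell^2E_0+2\cdot4^{-\ell}\le C\ell^2E_0.\tag{10}$$

Membership in $\Omega$ depends on $(x,x')$ only through $j$ and the grid interval containing the rank of $a_j(x)$. It depends on $(v,v')$ in the same way. So $\Omega$ and $\Omega'$ are unions of cells of a common partition into at most $\ell^C$ rectangles. We may therefore apply Lemma A.1, cell by cell and at a cost $\ell^C$, to $F$ restricted to any Boolean combination of $\Omega$ and $\Omega'$. This holds both for pairs and with one observation fixed.

**Step 4: the part outside $\Omega\cup\Omega'$.** Let $F_0=F\mathbf 1_{(\Omega\cup\Omega')^c}$. Since $1\le ww'+(1-w)+(1-w')$, (10) and its mirror image give
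$$\|F_0\|^2_{L^2(\lambda\otimes\lambda')}\le p+C\ell^2(\kappa E_0+\kappa'E_0')\le C\ell^2(\kappa\kappa'+p).$$
Expand
$$ww'=1-(1-w)-(1-w')+(1-w)(1-w')$$
and integrate against $F_0\,d\Delta\,d\Delta'$. Up to errors included in the last term of (7):

- The first term contributes at most $\ell^Crr'\sqrt{\kappa\kappa'+p}$, by Lemma A.1 for pairs.
- The second contributes at most $\varepsilon\,\ell^Cr'\sqrt{E_0}\le\ell^Cr'\sqrt\kappa\sqrt{\kappa\kappa'+p}$, by Lemma A.1 with $u$ fixed and (10). The third is symmetric.
- The fourth contributes at most $\varepsilon\varepsilon'\le\kappa\kappa'$.

**Step 5: the remaining part.** We have $F-F_0=F\mathbf 1_\Omega+F\mathbf 1_{\Omega'}-F\mathbf 1_{\Omega\cap\Omega'}$. The last function contributes at most $C\kappa\kappa'$, by (9) and its mirror image.

For $F\mathbf 1_\Omega$, write $ww'=w-w(1-w')$. The term $w(1-w')$ contributes at most $C\kappa\kappa'$ by (9). For the term $w$, apply Lemma A.1 with $u$ fixed. Up to the same errors as before, it contributes at most
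$$\ell^Cr'\int_{D^+}w\sqrt{\mathcal E}\,dm\le\ell^Cr'\sqrt\kappa\sqrt{\kappa\kappa'+p},$$
by Cauchy–Schwarz, (8) and (9). The function $F\mathbf 1_{\Omega'}$ is symmetric. This proves (7).

**Step 6: averaging.** The function $Fww'$ is odd in each argument, while $F^2ww'$ and $w$ are even. By (5), $\mathbb E\,p=4\gamma_1/N^2$, and $\bar\kappa=\mathbb E\kappa$ satisfies
$$N\bar\kappa\le2\gamma_2+N\rho^2\ell^{10}+N\ell^2(1+\chi)2^{-\ell}.$$
Average (7) over independent $Z,Z'$ and use Cauchy–Schwarz:
$$N^2|\mathbb E[Fww']|\le C(N\bar\kappa)^2+\ell^C\Big(N\rho^2+\sqrt{N\rho^2\cdot N\bar\kappa}\Big)(N\bar\kappa+2)+N^2\ell^C(1+\chi)^22^{-\ell}.$$
Making the quantities in (6) small proves (b). ∎

### A.3. Negative values of the statistic

**Lemma A.3.** *For each $C_0\ge1$ there is $c_1\in(0,1)$ with the following property. If $G$ has variance $\sigma^2$ and $\mathbb E(G-\mathbb EG)^4\le C_0(\sigma^2+\sigma^4)$, then*
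$$\Pr\big(G-\mathbb EG\le-c_1\min(\sigma^2,1)\big)\ge c_1\min(\sigma^2,1).$$

*Proof.* Center $G$, and divide it by $\sigma$ if $\sigma>1$. We may thus assume $0<\sigma\le1$. Hölder's inequality gives
$$\mathbb EG_-=\tfrac12\mathbb E|G|\ge\frac{\sigma^3}{2(\mathbb EG^4)^{1/2}}\ge\frac{\sigma^2}{2\sqrt{2C_0}}.$$
Apply the Paley–Zygmund inequality to $G_-$, whose second moment is at most $\sigma^2$. ∎

We use this lemma with an absolute $C_0$, large enough for Steps 2 and 3 below. Set $\theta=c_1/320$. Then choose $\gamma$ small in terms of $\theta$, and $\eta$ small in terms of $\gamma$. All three are absolute constants.

**Step 1: choosing the scale and the rare observations.** For $\tau>0$, let $\Gamma(\tau)$ be the minimum of $\gamma_1+2\theta\gamma_2$ over even functions $w:\mathcal X\times\mathcal Y^2\to[0,1]$, in the notation of Lemma A.2. The minimum exists by compactness. The function $\Gamma$ is continuous and tends to $0$ as $\tau\to\infty$.

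Given a minimizer $w$, independently mark each observation *good* with probability $w(U_i)$, and *bad* otherwise. The expected number of bad observations is $\gamma_2$. The expected number of good pairs with $|h|\ge\tau$ is at most $\gamma_1/2$.

Take $\tau$ below every nonzero value of $|h|$. If $\Gamma(\tau)<\gamma$, then $S=0$ with probability at least $1-\gamma/(2\theta)\ge1/2$, and we are done. Otherwise, by continuity, fix $\tau$ and a minimizer $w$ with
$$\gamma_1+2\theta\gamma_2=\gamma,\qquad\text{so that}\qquad\gamma_1+\gamma_2\le\gamma/(2\theta).$$
The first-order conditions say that, for $\pi$-almost every $u$,
$$N\,\mathbb E[F(u,U')^2w']\le\theta\ \text{ if }w(u)>0,\qquad N\,\mathbb E[F(u,U')^2w']\ge\theta\ \text{ if }w(u)<1.\tag{11}$$

**Step 2: a bad observation often has a negative row.** Fix $u$ with $w(u)<1$. By (11) and continuity, there is $\tau'\ge\tau$ with $N\,\mathbb E\operatorname{clip}(h(u,U')/\tau')^2=\theta$. Let
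$$G=\sum_{j=2}^N\operatorname{clip}(h(u,U_j)/\tau').$$
By Lemma A.2(a), $|\mathbb EG|\le\eta$, and so the variance of $G$ lies in $[\theta/3,\theta]$. The summands are independent and bounded by $1$, so Lemma A.3 applies. With $t_0=c_1\theta/4$, it gives $\Pr(G\le-t_0)\ge c_1\theta/3$.

The unclipped sum $\sum_jh(u,U_j)$ is at most $\tau'G$ unless some summand of $G$ equals $+1$. If that happens and $G<0$, the other summands add up to less than $-1$. By a union bound and Markov's inequality, this has probability at most $\theta(\theta+\eta^2)\le2\theta^2$. Hence
$$\Pr\Big(\sum_{j=2}^Nh(u,U_j)\le-t_0\tau\Big)\ge t_0.\tag{12}$$

**Step 3: moments of the good part.** Let $\bar S$ be the sum of $F(U_i,U_j)$ over good pairs $i<j$. It is a U-statistic of the marked observations. Let $M$ and $\sigma^2$ be its mean and variance. By Lemma A.2(b) and the variance formula for U-statistics,
$$|M|\le C\gamma^2/\theta^2+\eta<c_1\gamma/10,\qquad\sigma^2\ge\gamma_1/4-M^2.\tag{13}$$
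Omitting fixed indices increases neither $|M|$ nor $\sigma^2$.

If $w(u)>0$, then (11) gives $N\,\mathbb EF(u,U')^2\le\theta+\gamma_2\le1$. Lemma A.2(a) then gives
$$N\,|\mathbb E[F(u,U')w']|\le\eta+\gamma_2\le\theta.\tag{14}$$

We now check the hypothesis of Lemma A.3 for $\bar S$, using its Hoeffding decomposition. By (14), the linear part is a sum of independent centered variables bounded by $2$. Its fourth moment is therefore at most $3\sigma^4+4\sigma^2$.

By (11) and (14), the degenerate part $\sum_{i<j}H_{ij}$ satisfies $|H_{12}|\le C$ and $N\,\mathbb E[H_{12}^2\mid\text{observation }1]\le C$. Also $N^2\,\mathbb EH_{12}^2\le4\sigma^2$. In its fourth moment, only multigraphs with four edges and no vertex of degree one contribute:

- A quadruple edge, two adjacent double edges, and a triangle with one doubled edge contribute at most $C\sigma^2$ in total. For the triangle, apply Cauchy–Schwarz at the vertex off the doubled edge.
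- Two disjoint double edges and a four-cycle contribute at most $CN^4(\mathbb EH_{12}^2)^2\le C\sigma^4$ in total.

These constants do not depend on $\theta$, $\gamma$ or $\eta$, so Lemma A.3 applies to $\bar S$ with an absolute $C_0$.

**Step 4: three cases.**

*Case 1: $\sigma^2\ge\gamma/(c_1\theta)$.* Lemma A.3 and (13) give $\Pr(\bar S<0)\ge\gamma/\theta$. Also $S=\tau\bar S$ outside an event of probability at most $\gamma_1+\gamma_2$. Hence $\Pr(S<0)\ge\gamma/(2\theta)$.

*Case 2: $\sigma^2<\gamma/(c_1\theta)$ and $\gamma_2\ge c_1\gamma/40$.* Let $A_i$ be the event that all of the following hold:

- observation $i$ is bad, and $\sum_{j\ne i}h(U_i,U_j)\le-t_0\tau$;
- all other observations are good, and no pair of them has $|h|\ge\tau$;
- the statistic $\bar S$ computed without $i$ is less than $t_0$.

These events are disjoint, and each implies $S<0$. Condition on the marked observation $i$ and use (12). For small $\gamma$,
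$$\Pr(A_i)\ge\frac{\gamma_2}N\Big(t_0-\frac\gamma{2\theta}-\frac{\sigma^2+M^2}{t_0^2}\Big)\ge\frac{\gamma_2t_0}{2N}.$$
Hence $\Pr(S<0)\ge c_1\gamma t_0/80$.

*Case 3: $\sigma^2<\gamma/(c_1\theta)$ and $\gamma_2<c_1\gamma/40$.* Then $\gamma_1\ge\gamma/2$, so $\sigma^2\ge\gamma/10$ by (13). Lemma A.3 and (13) give $\Pr(\bar S<0)\ge c_1\gamma/10$.

If all observations are good, then $S\le\tau\bar S$ unless some pair has $F=+1$. If that happens and $\bar S<0$, the other terms of $\bar S$ add up to less than $-1$. Condition on the two observations of that pair. The other terms form two row sums and a copy of $\bar S$ on $N-2$ observations. Each row sum has second moment at most $2\theta$, by (11) and (14). The copy has second moment at most $\sigma^2+M^2\le\theta$. Their total therefore has second moment at most $15\theta$. A union bound over pairs gives
$$\Pr(S<0)\ge\frac{c_1\gamma}{10}-\gamma_2-\frac{\gamma_1}2\cdot15\theta\ge\frac{c_1\gamma}{20}.$$

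In every case, $\Pr(S\le0)$ is at least an absolute constant.

### A.4. From the sign to the test

Condition on the data. The replicate $S^*$ is a centered polynomial of degree two in uniform signs. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\mathbb ES^{*4}\le81(\mathbb ES^{*2})^2$. By Hölder's inequality, $\mathbb ES^*_+\ge(\mathbb ES^{*2})^{1/2}/18$, and so $\Pr(S^*\ge0)\ge1/324$.

Let $\varphi(t)$ be the probability that the test would reject if the value $t$ were ranked among the replicates. This function is nondecreasing, and $\mathbb E\varphi(S^*)=\alpha$ by exchangeability. So $\varphi(0)\le324\alpha$. On the event $\{S\le0\}$, the test therefore fails to reject with probability at least $1-324\alpha$. This completes the proof of Theorem 3.3. ∎

## B. Other proofs for Sections 3 and 4

**Proof of Lemma 3.2.** Under $\lambda_z\otimes\lambda_{z'}$, the two factors in (1) are independent. Hence
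$$\Big|\iint h\,d\Delta_z\,d\Delta_{z'}\Big|\le r_zr_{z'}\|h\|_{L^2(\lambda_z\otimes\lambda_{z'})}.$$
Apply (5) in both arguments, and then Cauchy–Schwarz in $(Z,Z')$. ∎

**Proof of Lemma 3.4.** Let $a=\|\mathbb E\xi\|$ and $t=\mathbb E\|\xi\|^2/(Na^2)$. We have $\mathbb ES\ge N^2a^2/4$ and
$$\operatorname{Var}S\le N^3\,\mathbb E\langle\xi,\mathbb E\xi\rangle^2+N^2\,\mathbb Eh^2\le N^4a^4(t+t^2).$$
Likewise $\mathbb ES^{*2}\le N^4a^4t^2$. Thus $\Pr(S<N^2a^2/8)\le64(t+t^2)$ and $\Pr(S^*\ge N^2a^2/8)\le64t^2$.

Since $B\ge2/\alpha$, the test rejects whenever at most $\alpha(B+1)/2$ replicates are at least $S$. By Markov's inequality, it fails to reject with probability at most $64(t+t^2)+128t^2/\alpha$. This is at most $\alpha$ for small $t$. ∎

**Proof of Proposition 4.1.** An exact kernel between predictions is a symmetric function of $(x,x')$, so Theorem 3.3 applies directly. For an estimated kernel, append the $R$ further designs to $X$. Extend $\lambda_z$ and $\tilde\lambda_z$ by drawing these designs from $Q_{|x}$. Then $\lambda_z$ remains a product, and $s_z$ does not depend on the new coordinates. So $r_z$ and $b_z$ are unchanged. The estimated kernel is a symmetric function of the extended inputs, and the theorem does not require it to be positive definite. ∎

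**Proof of Proposition 4.2.** For a reliable model, $Y$, $\tilde Y$ and $Y^\circ$ are i.i.d. given $Q_{|X}$. So $\xi$ has a symmetric law, and $S$ is exchangeable with its replicates. This gives the exact level. For the power, treat $Y^\circ$ as part of the input and apply Lemma 3.4. ∎

## C. Proofs for Section 6

In Sections 6.1 and 6.2, the Kullback–Leibler divergence from $\mathbb P_X\otimes\mathbb P_|$ to $\mathbb P_X\otimes Q_|$ is $O(L\delta^2)$. By Pinsker's inequality, every level-$\alpha$ test with power $1-\alpha$ needs $N\gtrsim1/(L\delta^2)$, even if it knows $Q$.

For the lower bounds on $N_\otimes$ in these two sections, we may assume that $\delta$ is below a small constant. Otherwise $L\le\delta^{-2}$ is bounded and the claims are trivial.

### C.1. Proof of Proposition 6.1

**Upper bounds.** Let $\psi(x,y)$ be the vector of counts of (environment, residue) pairs. Then $\xi$ is a sum of $L$ independent vectors of squared norm at most $2$. So $\|\mathbb E\xi\|\ge c_0L\delta$ and $\mathbb E\|\xi\|^2\le\|\mathbb E\xi\|^2+2L$. Lemma 3.4 gives $N_{\rm joint}\lesssim1/(L\delta^2)$.

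Using only the first position gives the tensor product kernel $\mathbf 1\{x_1=x_1'\}\mathbf 1\{y_1=y_1'\}$. The same calculation gives $N_\otimes\lesssim1/\delta^2$.

**A splitting.** At one site, the triple $(e,a,\tilde a)$ has law $\pi_1=\omega(e)p(a|e)q(\tilde a|e)\ge c_0^3$. Write $\pi_1$ as a uniform component, with mass $c_0^3$ on each triple, plus a remainder. Call a site *free* if it is drawn from the uniform component. Let $Z$ record the non-free sites and their triples. Given $Z$, the variables $X$ and $V$ are independent.

Let $s_1=(\pi_1-\tilde\pi_1)/c_0^3$, so that $|s_1|\le2\delta/c_0^3\le1$. Multiplying the uniform component by $1-s_1$ turns $\pi_1$ into $\tilde\pi_1$. We thus obtain a splitting with
$$1-s_z=\prod_{t\text{ free}}\big(1-s_1(x_t,y_t,\tilde y_t)\big).$$

The sum of $s_1$ over $(a,\tilde a)$ is zero. Its sum over $e$ is also zero, because the confusion matrix is symmetric. So the operator with kernel $1-s_1$ fixes constants, and maps centered functions to centered functions with norm at most $\|s_1\|_\infty\le1$. Its tensor powers have norm at most $\|s_1\|_\infty$ on centered functions. Hence $r_z\lesssim\delta$. Also $b_z^2\le(1+\|s_1\|_\infty^2)^L\lesssim1$. Now apply (3). ∎

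### C.2. Proof of Proposition 6.2

**Upper bounds.** Let $n=L/k$. The joint feature $\psi=\sum_eJ_ey_e$ has $|\mathbb E\xi|=n\delta$ and $\operatorname{Var}\xi\le2n$.

Next, fix a set $e$ of $k$ positions. It is a contact with probability $p_e=\binom{L-1}{k-1}^{-1}$. The product feature $\psi=J_e\mathbf 1\{e\text{ is a contact}\}\cdot y_e$ has $|\mathbb E\xi|=p_e\delta$ and $\mathbb E\xi^2\le4p_e$.

For $k=1$, the feature (4) has $|\mathbb E\xi|=L\beta\delta/2$ and variance at most $L$. Lemma 3.4 now gives all three upper bounds.

**A splitting.** Given the partition, the contacts are independent. On one contact, the coupling and the letters have density
$$(1+\beta_0J_ey_e)(1+\beta J_e\tilde y_e)\ge c_0^2$$
relative to the uniform law. The swap subtracts $(\beta_0-\beta)J_e(y_e-\tilde y_e)$ from this density.

Make each contact *free* with probability $c_0^2$, in which case its contents are uniform. Otherwise draw them from the remainder. Let $Z$ list the non-free contacts and their contents, and let $f\sim\operatorname{Bin}(n,c_0^2)$ be the number of free contacts. Given $Z$, the other $kf$ positions carry a uniform signed partition and, independently, uniform letters. With $d=(\beta_0-\beta)/c_0^2$ and $|d|\le1/2$, we obtain a splitting with
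$$1-s_z=\prod_{e\text{ free}}\big(1-dJ_e(y_e-\tilde y_e)\big).$$
In particular, $b_z^2\le(1+2d^2)^n\lesssim1$.

**Its operator norm.** Let $\mathcal F$ range over nonempty families of disjoint $k$-sets of free positions. Expanding the product gives
$$s_z=-\sum_{\mathcal F}(-d)^{|\mathcal F|}A_{\mathcal F}(x)B_{\mathcal F}(v),$$
where
$$A_{\mathcal F}=\prod_{e\in\mathcal F}J_e\mathbf 1\{e\text{ is a contact}\},\qquad B_{\mathcal F}=\prod_{e\in\mathcal F}(y_e-\tilde y_e).$$
The $A_{\mathcal F}$ are orthogonal, because the couplings are independent signs. Also $\|B_{\mathcal F}\|^2=2^{|\mathcal F|}$.

For a set $I$ of free positions, let $\Pi_I$ project onto the monomials that contain exactly one of $y_t,\tilde y_t$ for each $t\in I$, and no other variable. These projections are mutually orthogonal, and $B_{\mathcal F}$ lies in the range of $\Pi_{\cup\mathcal F}$.

If $|I|=kj$, then $\sum_{\cup\mathcal F=I}\|A_{\mathcal F}\|^2$ is the probability that $I$ is a union of contacts. It equals
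$$\binom fj\Big/\binom{kf}{kj}\le\binom fj^{1-k}.$$
So the image of a function $\phi(v)$ under the operator with kernel $s_z$ has squared norm
$$\sum_{\mathcal F}d^{2|\mathcal F|}\|A_{\mathcal F}\|^2\langle B_{\mathcal F},\phi\rangle^2\le\max_{1\le j\le f}\Big[(2d^2)^j\binom fj^{1-k}\Big]\sum_I\|\Pi_I\phi\|^2 .$$
For $j<f$, the bracket is at most $2d^2f^{1-k}$. For $j=f$, it is at most $2d^2\,2^{1-f}\lesssim d^2f^{1-k}$. Hence $r_z^2\lesssim\delta^2f^{1-k}$ when $f\ge1$, and $r_z=0$ when $f=0$.

By a Chernoff bound, $f\ge c_0^2n/2$ outside an event whose probability is exponentially small in $n$. So we may take $\rho^2\asymp\delta^2L^{1-k}$. Since $L\le\delta^{-2}$, the logarithm in (3) is $O(\log(2/\delta))$. The lower bounds follow from (3) and Proposition 4.1. ∎

### C.3. Proof of Proposition 6.3

For the upper bounds, apply Lemma 3.4 to the joint feature $y_x$, and to the product feature $\mathbf 1\{x=x_0\}\,y_{x_0}$ for a fixed $x_0$.

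For the lower bound, let $\lambda$ be the uniform law of $U$. Since $\pi\ge\lambda/2$, we can write $\pi$ as $\lambda/2$ plus a combination of point masses. Take $s=(y_x-\tilde y_x)/2$ on the uniform component, and $s=0$ on the point masses. This is a splitting with $\chi\le1$. The functions $s(x,\cdot)$ are orthogonal and have squared norm $1/2$, so the squared operator norm is $1/(2(2^L-1))\le2^{-L}$. Apply (3) with $\rho^2=2^{-L}$. ∎
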